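# The Exact Price of a Treatment DAG via Percolation on Ancestral Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $K$ treatments are assigned along a known DAG, each may have selection bias ratio at most $M$ given its parents, while the joint ratio is $M^K$. Sparse DAGs are expected to remove this obstacle. We determine when they do. For outcomes with interactions of order at most $d$, on arbitrary treatment spaces, we find the worst-case ratio of interventional to observational risk exactly, for every DAG. This *price* is also the worst-case asymptotic minimax variance for the interventional mean, and it is attained by signed weights built from the local propensity ratios. For additive outcomes on a chordal DAG it is the clique polynomial. Our main result is a sharp threshold for DAGs with at most $\Delta$ parents per treatment. If $M<\Delta/(\Delta-1)$, every such DAG has price $\Theta(K^d)$, the same order as independent treatments. If $M>\Delta/(\Delta-1)$, some such DAGs force every estimator to use superpolynomially many samples, even for additive outcomes.

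## 1 Introduction

Drug regimens, marketing campaigns and recommendation pages are assembled from many decisions, each taken in view of a few earlier ones. The analyst observes one outcome per unit and wants to predict what a different rule for all $K$ decisions would achieve. Overlap for a single decision given its parents is often credible. Overlap for the whole combination is not.

Without any restriction on the outcome, exponentially many samples are needed in the worst case, even for independent treatments. For independent treatments, bounding the order of interaction reduces the cost to a polynomial. We ask **which treatment DAGs keep that cost polynomial**. The difficulty is that a child treatment can react to its parents so as to cancel their effect in the observed outcome, and these cancellations can compound along the graph.

### 1.1 Related Work and Existing Gaps

**Augmentation methods.** Single-cause perturbation [13] and PACE, due to Mondal, Majumder and Chaoji [10], correct one treatment at a time. We adopt the setting of [10] and its DAG-aware selection bias ratios $M_j$. That paper argues that small parent sets make composite estimation tractable. However, its prescribed budget multiplies the size of the dataset by at least $\prod_jM_j$, and its bound assumes unbiased imputations. The number of real observations needed is left undetermined.

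**Low-order weighting methods.** The pseudoinverse estimator of Swaminathan et al. [15] is the closest earlier work. It is unbiased for additive outcomes on finite treatment spaces, and its variance is controlled by the pseudoinverse of a moment matrix. The polynomial bounds in [15, 16] concern independent treatments, or logging that explores whole combinations uniformly with some probability. Cortez-Rodriguez, Eichhorn and Yu [3] treat order $d$ under independent Bernoulli assignment. On the edgeless DAG our weights reduce to these. Kramer, Kennedy and Opper [8] study high-dimensional treatments under sparsity of the effects.

**Transfer inequalities.** Stone [14] and Chastaing, Gamboa and Prieur [2] control additive and ANOVA decompositions through bounds on the joint density, which here deteriorate exponentially in $K$. Kalavasis, Zadik and Zampetakis [7] transfer low-degree polynomials using log-concavity or small influences.

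**Information flow in noisy networks.** Percolation bounds how much information passes through a Bayesian network [12], extending bounds for noisy circuits [5]. These results bound dependence from above. We need a lower bound on the norm of a sum of dependent terms, which they do not supply.

To our knowledge, no earlier work determines the cost of a general treatment DAG under local overlap, or finds a threshold for it.

### 1.2 Our Approach and Contributions

Local overlap lets us regard treatment $j$ as drawn from its target law with probability $1/M_j$, and as consulting its parents otherwise. This is Doeblin–Nummelin splitting [11]. Once all other randomness is frozen, a problem about site percolation on the DAG remains. We show that this reduction loses nothing.

**Contributions.**

- We characterize the multilinear functions of the local propensity ratios that are always unbiased weights (Theorem 3.2).
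- We find the exact price of every DAG, with a matching minimax bound (Theorem 3.3).
- We give closed-form weights for chordal DAGs, bounded treewidth and bounded out-degree (Theorem 3.4).
- We prove that DAGs of in-degree $\Delta$ undergo a transition at $\Delta(1-1/M)=1$, and we determine the rate on both sides (Theorem 3.5).

## 2 Problem Setup

We observe i.i.d. copies of $(X,T,Y)$, where $T=(T_1,\dots,T_K)$. Covariates and treatments take values in standard Borel spaces.

**Causal structure.** The DAG $G$ has vertex set $[K]$, numbered so that parents precede children. The observational and target assignment laws are

$$p(dt\mid x)=\prod_{j}p_j(dt_j\mid x,t_{\mathrm{pa}(j)}),\qquad q(dt\mid x)=\prod_jq_j(dt_j\mid x).$$

Taking $q_j$ to be the marginal law of $T_j$ gives the target of [10]. Taking point masses gives a fixed intervention $\mathrm{do}(T=t)$. The expectations $\mathbb E_p$ and $\mathbb E_q$ use the same law of $X$.

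**Assumption 2.1** (Identification)**.** Consistency and unconfoundedness hold, so $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$ is the mean potential outcome.

**Assumption 2.2** (Local Overlap)**.** For given constants $M_j>1$, we have $q_j(\cdot\mid x)\le M_j\,p_j(\cdot\mid x,t_{\mathrm{pa}(j)})$ as measures, for all $j$, $x$ and $t_{\mathrm{pa}(j)}$. We write $\rho_j=dq_j/dp_j\in[0,M_j]$.

**Assumption 2.3** (Interaction Order)**.** The function $\mu$ has order $d$, where $1\le d\le K$. A function has *order $d$* if it can be written as $\sum_{|U|\le d}f_U(x,t_U)$ with arbitrary real measurable $f_U$.

An *instance* consists of the spaces, the law of $X$, and kernels $p_j,q_j$ satisfying Assumption 2.2.

**Learning objective.** The *price* $\kappa_d(G)$ is the least constant such that

$$\mathbb E_qf^2\le\kappa_d(G)\,\mathbb E_pf^2\tag{1}$$

for every instance and every $f$ of order $d$. Take $f=\hat\mu-\mu$ for an order-$d$ predictor $\hat\mu$. Then (1) turns any guarantee on observational squared error into one on interventional squared error, without knowledge of the propensities.

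We also consider the interventional mean $\psi=\mathbb E_q\mu$. For a known instance, let $R_n$ be the minimax mean squared error for $\psi$ from $n$ samples, over all outcome laws with $|Y|\le1$ and $\mu$ of order $d$.

## 3 Alignment by Inclusion–Exclusion

### 3.1 Intuition of the Proposed Solution

Consider the chain $T_1\to T_2\to T_3$, an additive outcome, and the weight

$$w=\rho_1\rho_2+\rho_2\rho_3-\rho_2 .$$

Each term simulates an intervention on the treatments it names. On a function of $T_1$, the first term gives the target mean and the other two cancel. On a function of $T_3$, the second term gives the target mean and the other two cancel. On a function of $T_2$, each term gives the target mean. So $w$ is unbiased, although it never multiplies all three ratios.

### 3.2 Key Idea

Declare each vertex $j$ *open* ($\omega_j=1$) independently with probability $\lambda_j=1-1/M_j$, and *closed* otherwise. Closed treatments are drawn from $q_j$. A term $f_U$ then depends only on the open vertices joined to $U$ by open directed paths. These form the *ancestral cluster* of $U$.

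A *sink* of $C\subseteq[K]$ is a vertex of $C$ with no child in $C$. All sinks of the ancestral cluster lie in $U$. We therefore define

$$\mathcal C_d=\{C\subseteq[K]: C\text{ has at most }d\text{ sinks}\},\qquad V_d=\operatorname{span}\Big\{\prod_{j\in C}\omega_j: C\in\mathcal C_d\Big\}.$$

The family $\mathcal C_d$ contains $\emptyset$. The intervention corresponds to the single configuration $\omega=0$.

### 3.3 Optimal Weights

**Definition 3.1** (Admissible Polynomial)**.** A multilinear polynomial $P(z)=\sum_AP_A\prod_{j\in A}z_j$ is *admissible* if $P(0)=1$ and $P(\mathbf 1_C)=0$ for every nonempty $C\in\mathcal C_d$. Its cost is

$$\|P\|^2=\sum_AP_A^2\prod_{j\in A}(M_j-1).$$

**Theorem 3.2** (Unbiased Weights)**.** *Let $P$ be multilinear and put $w=P(1-\rho_1,\dots,1-\rho_K)$. The identity $\mathbb E_p[wf]=\mathbb E_qf$ holds for every instance and every $p$-integrable $f$ of order $d$ if and only if $P$ is admissible. In every instance, $\mathbb E_pw^2\le\|P\|^2$ (proof in Appendix B).*

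Ordinary inverse propensity weighting is the choice $P=\prod_j(1-z_j)$, which costs $\prod_jM_j$. The next theorem shows that, in the worst case, no estimator improves asymptotically on the cheapest admissible polynomial.

**Theorem 3.3** (Exact Price)**.** *For every DAG $G$, every $d$ and all $M_j>1$,*

$$\kappa_d(G)=\min_{P\ \mathrm{admissible}}\|P\|^2=\max_{0\ne F\in V_d}\frac{F(0)^2}{\mathbb EF(\omega)^2}.\tag{2}$$

*Every instance has $R_n\le\kappa_d(G)/n$. There is an instance in which (1) is attained and $nR_n\to\kappa_d(G)$. It has a scalar covariate and scalar doses, and its target is the product of the treatment marginals (proof in Appendix B).*

On finite treatment spaces, the pseudoinverse weight of [15] is the $L^2(p)$ projection of any unbiased weight onto the additive functions. Every upper bound on $\kappa_1(G)$ below therefore also bounds its second moment.

### 3.4 Closed-Form Weights

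Cliques, chordality and treewidth refer to the undirected skeleton of $G$. The empty set counts as a clique. We write $\binom K{\le d}=\sum_{k\le d}\binom Kk$.

**Theorem 3.4** (Closed Forms)**.**

*(a) Every DAG has $\kappa_d(G)\ge\sum_{|A|\le d}\prod_{j\in A}(M_j-1)$, with equality if $G$ has no edges.*

*(b) Every DAG has $\kappa_1(G)\ge\sum_{Q\ \mathrm{clique}}\prod_{j\in Q}(M_j-1)$. If $G$ is chordal, equality holds, and the optimal weight is $\sum_{Q\ \mathrm{clique}}\prod_{j\in Q}(\rho_j-1)$.*

*(c) Suppose all $M_j\le M$. If $G$ has out-degree at most $\tau$, or treewidth at most $\tau$, then $\kappa_d(G)\le M^{d(\tau+1)}\binom K{\le d}$.*

*(Proof in Appendix C, where the weights for (c) are given explicitly.)*

### 3.5 Sample Complexity

Small parent sets bound neither the treewidth nor the out-degree. Whether they suffice depends on the strength of the confounding.

**Theorem 3.5** (Sharp Threshold)**.** *Fix an integer $\Delta\ge2$ and let $M_j=M>1$ for all $j$. There are constants $c,\Lambda>0$, depending only on $\Delta$ and $M$, such that the following hold for all $1\le d\le K$.*

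*(i) If $M<\Delta/(\Delta-1)$, every DAG of in-degree at most $\Delta$ satisfies*

$$(M-1)^d\binom K{\le d}\le\kappa_d(G)\le\Lambda^d\binom K{\le d}.$$

*(ii) If $M>\Delta/(\Delta-1)$, the maximum over DAGs of in-degree at most $\Delta$ satisfies*

$$e^{c\sqrt{dK}}\le\max_G\kappa_d(G)\le e^{\Lambda\sqrt{dK}}.$$

*Moreover, one such DAG carries an instance and an order-$d$ function $\mu$ with*

$$\mu\in\{0,1\}\ \ p\text{-a.s.},\qquad \mathbb E_q\mu=1,\qquad \mathbb E_p\mu\le e^{-c\sqrt{dK}}.\tag{3}$$

*The instance can have binary treatments and target $\mathrm{do}(T=0)$, or scalar doses and the product of marginals as target (proofs in Appendices D and E).*

Under (3), the outcome models $Y=\mu(X,T)$ and $Y=0$ have interventional means $1$ and $0$. Yet they produce identical samples of size $n$ with probability at least $1-ne^{-c\sqrt{dK}}$. Neither augmentation nor exact knowledge of the propensities can separate them.

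Part (i) is the harder direction. Below the threshold, ancestral clusters are small. However, one treatment may lie in almost every cluster, and the terms $f_U$ may be enormous while their sum is tiny. The proof reconstructs all cluster coefficients of $F$ at once, by analytic continuation in the percolation parameter. It then shows that the reconstruction error is a contraction in a weighted $\ell^1$ norm.

## 4 Examples

Table 1 lists the price for additive outcomes. For a chain with $K=20$ and $M=2$ it is $40$, while $\prod_jM_j$ exceeds one million. With two parents per treatment the threshold is $M=2$, and with three it is $M=3/2$.

Table 1: The price $\kappa_1(G)$ when all $M_j=M$.

| Treatment DAG | Price |
|---|---|
| No edges | $1+K(M-1)$ |
| Chain, star, or any oriented tree | $1+K(M-1)+(K-1)(M-1)^2$ |
| Bounded treewidth or bounded out-degree | $\Theta(K)$ |
| In-degree $\le\Delta$, $M<\Delta/(\Delta-1)$ | $\Theta(K)$ |
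| In-degree $\le\Delta$, $M>\Delta/(\Delta-1)$, worst case | $e^{\Theta(\sqrt K)}$ |
| Complete | $M^K$ |

## 5 Conclusion

Under local overlap and bounded interaction order, the worst-case cost of composite counterfactual estimation is the graph invariant (2). Small parent sets guarantee the same order of cost as independent treatments when $\Delta(1-1/M)<1$. They give no polynomial guarantee when $\Delta(1-1/M)>1$.

**Limitations and future work.** We do not settle the critical case $\Delta(1-1/M)=1$, and our constant $\Lambda$ in Theorem 3.5(i) grows rapidly near it. Like the ratios of [10], Assumption 2.2 is one-sided. On a fixed finite alphabet with every propensity bounded below, our upper bounds apply but need not be tight. The weights require known propensities, although (1) does not. Outside Theorem 3.4, we do not give an efficient way to compute a cheap admissible polynomial.

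# APPENDIX

## A Notation

For a vector $z$, write $z^A=\prod_{j\in A}z_j$. For $C\subseteq[K]$ we use the following.

| Symbol | Meaning |
|---|---|
| $\mathrm{pa}(C)$ | $\bigcup_{j\in C}\mathrm{pa}(j)$ |
| $S(C)=C\setminus\mathrm{pa}(C)$ | sinks of $C$ |
| $\partial C=\mathrm{pa}(C)\setminus C$ | boundary of $C$ |
| $\bar C=C\cup\partial C=S(C)\cup\mathrm{pa}(C)$ | closure of $C$ |

We also put $e_C=\omega^C(1-\omega)^{\partial C}$ and $\pi_s(C)=s^{|C|}(1-s)^{|\partial C|}$.

Note that $S(C)\subseteq U$ if and only if $C\subseteq U\cup\mathrm{pa}(C)$. It follows that

$$S(C)\subseteq U\ \text{ and }\ R\subseteq U\cup\mathrm{pa}(C)\quad\Longrightarrow\quad S(C\cup R)\subseteq U.\tag{4}$$

## B Derivation of Theorems 3.2 and 3.3

**Duality.** Put $Z_j=1-M_j(1-\omega_j)$. These variables are independent, with mean $0$ and variance $M_j-1$, and $Z_j=1$ when $j$ is open. Every function of $\omega$ equals $P(Z)$ for a unique multilinear $P$, and

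$$\mathbb EP(Z)^2=\|P\|^2,\qquad\mathbb E[P(Z)\,\omega^C]=\lambda^CP(\mathbf 1_C).$$

Hence

$$P\text{ is admissible}\iff\mathbb E[P(Z)F]=F(0)\ \text{ for all }F\in V_d.\tag{5}$$

Let $F^*\in V_d$ be the Riesz representer of $F\mapsto F(0)$ on $V_d$. By (5), $P$ is admissible exactly when the projection of $P(Z)$ onto $V_d$ is $F^*$. The minimum and the maximum in (2) therefore both equal $\kappa^*:=\mathbb E(F^*)^2=F^*(0)$.

**Splitting.** Fix an instance and a value of $x$. By Assumption 2.2, $r_j=(p_j-q_j/M_j)/\lambda_j$ is a probability kernel. Take seeds $\xi_j\sim q_j$ and $\xi'_j\sim\mathrm{Unif}[0,1]$, mutually independent and independent of $\omega$.

Define the treatments in increasing order. If $j$ is closed, put $T_j=\xi_j$. If $j$ is open, let $T_j$ be a measurable function of $(T_{\mathrm{pa}(j)},\xi'_j)$ with conditional law $r_j$. Then $T\sim p(\cdot\mid x)$, and $T=\xi$ when $\omega=0$.

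**Lemma B.1.** *If $f$ has order $d$, then for all values of the seeds the function $F(\omega)=f(x,T(\omega))$ belongs to $V_d$.*

*Proof.* It suffices to treat one term $f_U$. Let $C_U(\omega)$ be the set of vertices from which a directed path of open vertices, possibly of length zero, leads to $U$. Its sinks lie in $U$. For any $C$ with $S(C)\subseteq U$,

$$\mathbf 1\{C_U(\omega)=C\}=\omega^C(1-\omega)^{(U\cup\mathrm{pa}(C))\setminus C}.$$

Expanding the product and using (4) shows that this indicator lies in $V_d$. On this event, the treatments indexed by $U\cup\mathrm{pa}(C)$ are determined by $C$ and the seeds, by induction in increasing order. So $f_U(x,T_U(\omega))$ is a linear combination of these indicators. □

**Upper bounds.** Lemma B.1 gives $f(x,\xi)^2\le\kappa^*\,\mathbb E_\omega f(x,T(\omega))^2$. Averaging over the seeds and $x$ gives $\kappa_d(G)\le\kappa^*$.

Given $x$, the joint law of $(\omega,T)$ is

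$$\prod_j\Big[(1-\omega_j)\frac{\rho_j}{M_j}+\omega_j\Big(1-\frac{\rho_j}{M_j}\Big)\Big]\,p(dt\mid x).$$

So the $\omega_j$ are independent given $(X,T)$, and $\mathbb E[Z_j\mid X,T]=1-\rho_j$. By multilinearity, $w=\mathbb E[P(Z)\mid X,T]$. Jensen's inequality gives $\mathbb E_pw^2\le\|P\|^2$.

If $P$ is admissible, condition on $X$ and the seeds, and apply (5) and Lemma B.1:

$$\mathbb E_p[wf]=\mathbb E[P(Z)f(X,T)]=\mathbb Ef(X,\xi)=\mathbb E_qf.$$

For the optimal $P$, the sample mean of $wY$ is thus unbiased for $\psi$ and has variance at most $\kappa^*/n$. Hence $R_n\le\kappa^*/n$.

**The extremal instance.** Let $X$ be uniform on $\mathbb R/\mathbb Z$, and let every $q_j$ be uniform on $\mathbb R/\mathbb Z$. Choose distinct points $o_C\in\mathbb R/\mathbb Z$ for the nonempty sets $C\subseteq[K]$. Put $\mathrm{dec}(x,s)=C$ if $s=x+o_C$, and $\mathrm{dec}(x,s)=\emptyset$ if there is no such $C$. Define

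$$p_j=\frac{q_j}{M_j}+\lambda_j\,\delta_{x+o_C},\qquad\text{where }C=\{j\}\cup\bigcup_{i\in\mathrm{pa}(j)}\mathrm{dec}(x,t_i).$$

Almost surely no seed $\xi_j$ has the form $X+o_C$. By induction, $\mathrm{dec}(X,T_j)=C_{\{j\}}(\omega)$ almost surely. Since $X$ is independent of $\omega$, each $T_j$ is uniform, so $q$ is the product of the marginals. Also $\rho_j$ equals $0$ at the atom of $p_j$ and $M_j$ elsewhere, so $1-\rho_j=Z_j$ almost surely.

For $C\in\mathcal C_d$, define the order-$d$ function

$$f_C(x,t)=\mathbf 1\Big\{C\subseteq\bigcup_{j\in S(C)}\mathrm{dec}(x,t_j)\Big\}.$$

It equals $\omega^C$ almost surely under $p$, and $\mathbf 1\{C=\emptyset\}$ almost surely under $q$. By linearity, every $F\in V_d$ has a bounded order-$d$ function $f$ with

$$f=F(\omega)\quad p\text{-a.s.},\qquad f=F(0)\quad q\text{-a.s.}\tag{6}$$

Taking $F=F^*$ shows that $\kappa_d(G)=\kappa^*$ and that (1) is attained. Since $w=P(Z)$ in this instance, (5) and (6) also prove the "only if" part of Theorem 3.2.

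Atoms are not essential. Replace $\mathbb R/\mathbb Z$ by a cyclic group of order $N$. Then all propensities are positive, and (6) fails with probability at most $K2^K/N$. The ratio in (1) therefore tends to $\kappa^*$ as $N\to\infty$.

**Minimax lower bound.** Let $f$ correspond to $F^*/\kappa^*$ in (6). Then $\mathbb E_qf=1$, $\mathbb E_pf^2=1/\kappa^*$, and $|f|\le b$ for some $b$. Let $Y\in\{-1,1\}$ have conditional mean $sf$, where $|s|\le s_0<1/b$. Then $\psi=s$, and one observation has Fisher information

$$\mathbb E_p\frac{f^2}{1-s^2f^2}\le I:=\frac1{\kappa^*(1-s_0^2b^2)}.$$

The van Trees inequality [6], with the squared-cosine prior on $[-s_0,s_0]$, states that every estimator of $s$ has Bayes risk at least $(nI+\pi^2/s_0^2)^{-1}$. Letting $n\to\infty$ and then $s_0\to0$ gives $\liminf nR_n\ge\kappa^*$. □

## C Derivation of Theorem 3.4

**Lower bounds.** Suppose all subsets of $A$ lie in $\mathcal C_d$. Then Möbius inversion gives $P_A=(-1)^{|A|}$ for every admissible $P$. This applies when $|A|\le d$. It also applies to cliques, since a nonempty clique has exactly one sink. The inequalities in (a) and (b) now follow from (2).

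**A general construction.** Suppose we have a linear order on $[K]$ and, for each $v$, a set $N(v)$ of vertices later than $v$. Call $v\in C$ *exposed* if $N(v)\cap C=\emptyset$. Assume that every $C\in\mathcal C_d$ has at most $d$ exposed vertices. With $N(S)=\bigcup_{v\in S}N(v)$, put

$$P(z)=\sum_{|S|\le d,\ S\cap N(S)=\emptyset}(-z)^S(1-z)^{N(S)}.\tag{7}$$

At $z=\mathbf 1_C$, the term indexed by $S$ is $(-1)^{|S|}$ if $S$ consists of exposed vertices of $C$, and zero otherwise. The last vertex of a nonempty set is exposed. So $P(\mathbf 1_C)=0$ for nonempty $C\in\mathcal C_d$, and $P$ is admissible.

Distinct terms of (7) share no monomial. Indeed, let $v$ be the earliest vertex at which $S$ and $S'$ differ, say $v\in S\setminus S'$. If $v\in N(u)$ with $u\in S'$, then $u$ is earlier than $v$, so $u\in S$. This contradicts $S\cap N(S)=\emptyset$. Thus $z_v$ divides one term and is absent from the other. Consequently

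$$\|P\|^2=\sum_{|S|\le d,\ S\cap N(S)=\emptyset}\ \prod_{j\in S}(M_j-1)\prod_{j\in N(S)}M_j.\tag{8}$$

If all $|N(v)|\le\tau$ and all $M_j\le M$, this is at most $M^{d(\tau+1)}\binom K{\le d}$.

**Bounded out-degree.** Use the topological order and let $N(v)$ be the children of $v$. Exposed vertices are then sinks. This proves the first case of (c) and, by (8), the equality in (a).

**Bounded treewidth.** A graph of treewidth at most $\tau$ has a chordal supergraph $\hat G$ whose cliques have at most $\tau+1$ vertices. Take a perfect elimination order of $\hat G$, so that the later neighbours $N(v)$ of each vertex $v$ form a clique. Then $|N(v)|\le\tau$.

No component of $\hat G[C]$ has two exposed vertices. Otherwise, take a shortest path between them. Its earliest vertex is not an endpoint, because the endpoints are exposed. The two path neighbours of that vertex are then adjacent, contradicting minimality.

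Each component contains a sink of $C$, so there are at most $d$ components. The construction applies and proves the second case of (c).

**Chordal graphs.** Take $\hat G$ to be the skeleton and $d=1$. Grouping cliques by their earliest vertex turns (7) into $\sum_{Q\ \mathrm{clique}}(-z)^Q$, which completes (b). This last polynomial is the chordal sieve of Dohmen [4]. □

## D Derivation of Theorem 3.5(i)

The lower bound follows from Theorem 3.4(a), since $M<2$. For the upper bound, put $\lambda=1-1/M<1/\Delta$. By (2), we must show that

$$F(0)^2\le\Lambda^d\binom K{\le d}\,\mathbb EF^2\qquad\text{for all }F\in V_d.$$

All constants, including those in $O(\cdot)$, depend only on $\Delta$ and $M$.

### D.1 Constants and Extrapolation

Since $\lambda\Delta<1$, there is $y>1$ with $1-\lambda+\lambda y^\Delta<y$. Fix $\theta\in(\lambda,1/\Delta)$ so close to $\lambda$ that

$$\beta+\alpha y^\Delta\le y,\qquad\text{where }\ \alpha=\frac{\theta^2}\lambda,\quad\beta=\frac{(1-\theta)^2}{1-\lambda}.\tag{9}$$

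The function $s(1-s)^{\Delta-1}$ is strictly increasing on $[0,1/\Delta]$. We can therefore fix $\varepsilon\in(0,1/4)$ and $\gamma\in(0,1)$ such that

$$(s+\varepsilon)(1-s+\varepsilon)^{\Delta-1}\le\gamma^2\,\theta(1-\theta)^{\Delta-1}\qquad\text{for all }s\in[0,\lambda].$$

For these $s$, the ratio $(1-s+\varepsilon)/(1-\theta)$ lies in $[1,3]$. Hence, for integers $k,b\ge0$ with $b\le(\Delta-1)k+d$,

$$(s+\varepsilon)^k(1-s+\varepsilon)^b\le3^d\gamma^{2k}\,\theta^k(1-\theta)^b.\tag{10}$$

Let $\Omega\subset\mathbb C$ be the open $\varepsilon$-neighbourhood of $[0,\lambda]$. The next lemma is the standard device behind Barvinok's interpolation method [1].

**Lemma D.1** (Extrapolation)**.** *There is $\zeta\in(0,1)$ with the following property, where $\Lambda_0=1/(1-\zeta)$. For each $m$ there are complex numbers $c_0,\dots,c_m$ with $|c_k|\le\Lambda_0$ such that every polynomial $h(z)=\sum_kh_k(z-\lambda)^k$ satisfies*

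$$\Big|h(0)-\sum_{k\le m}c_kh_k\Big|\le\Lambda_0\zeta^m\sup_\Omega|h|.$$

*Proof.* The domain $\Omega$ is bounded and convex. Let $\Phi$ map the unit disc conformally onto it, with $\Phi(0)=\lambda$. After a rotation, $\Phi(\zeta)=0$ for some $\zeta\in(0,1)$.

By Cauchy's estimate, the Taylor coefficients of $h\circ\Phi$ have modulus at most $\sup_\Omega|h|$. Its Taylor polynomial of degree $m$, evaluated at $\zeta$, therefore approximates $h(0)$ within the stated error. This value equals $\sum_{k\le m}c_kh_k$, where $c_k$ is the Taylor polynomial of degree $m$ of $(\Phi-\lambda)^k$, evaluated at $\zeta$. Since $|\Phi-\lambda|\le1$, Cauchy's estimate gives $|c_k|\le\Lambda_0$. □

### D.2 Cluster Coefficients

By (4), for $B\in\mathcal C_d$ the function $e_B$ equals $\omega^B$ plus a combination of monomials indexed by larger members of $\mathcal C_d$. So these functions form a basis of $V_d$. Write

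$$F=\sum_{B\in\mathcal C_d}a_Be_B,\qquad|F|_\theta=\sum_{B\in\mathcal C_d}\pi_\theta(B)\,|a_B|.$$

Then $|F(0)|=|a_\emptyset|\le|F|_\theta$.

For $C\in\mathcal C_d$ with $S=S(C)$, and for $A$ disjoint from $\bar C$, define

$$\chi_{C,A}=\omega^{C\setminus S}(1-\omega)^{\partial C}(\omega-\lambda)^{S\cup A},\qquad L_{C,A}(F)=\frac{\mathbb E[F\chi_{C,A}]}{\mathbb E\chi_{C,A}^2}.$$

On a product $\prod_jg_j(\omega_j)$, the functional $L_{C,A}$ acts one coordinate at a time. It replaces $g_j$ by $g_j(1)$ on $C\setminus S$, by $g_j(0)$ on $\partial C$, by $g_j(1)-g_j(0)$ on $S\cup A$, and by $\mathbb Eg_j$ elsewhere.

For $B,C\in\mathcal C_d$, write $C\sim B$ if

$$S\subseteq\bar B,\qquad(C\setminus S)\cap\partial B=\emptyset,\qquad\partial C\cap B=\emptyset.$$

In particular $B\sim B$. If $C\not\sim B$, then $L_{C,A}(e_B)=0$ for all $A$.

If $C\sim B$, put $D=B\setminus C$ and $D'=\partial B\setminus\bar C$. These sets partition $\bar B\setminus\bar C$. The value $L_{C,A}(e_B)$ vanishes unless $A\subseteq D\cup D'$, in which case

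$$L_{C,A}(e_B)=(-1)^{|(S\cup A)\cap\partial B|}\,\lambda^{|D\setminus A|}(1-\lambda)^{|D'\setminus A|}.$$

Summing over $A$ gives

$$h_{C,B}(z):=\sum_A(z-\lambda)^{|A|}L_{C,A}(e_B)=(-1)^{|S\cap\partial B|}z^{|D|}(1-z)^{|D'|},\tag{11}$$

$$\sum_A\varepsilon^{|A|}\,|L_{C,A}(e_B)|=(\lambda+\varepsilon)^{|D|}(1-\lambda+\varepsilon)^{|D'|}.\tag{12}$$

**Lemma D.2.** *Let $C\sim B$. Then*

$$S\cup D\cup D'\subseteq S(B)\cup\mathrm{pa}(D).\tag{13}$$

*In particular, $S(D)\subseteq S(B)$ and $|D'|\le(\Delta-1)|D|+d$. Moreover, $h_{C,B}(0)=\mathbf 1\{C=B\}$.*

*Proof.* A vertex on the left of (13) lies in $\bar B$ and has no child in $C$. So it is either a sink of $B$ or has a child in $B\setminus C=D$. This proves (13). The two consequences follow, the second because the right side has at most $d+\Delta|D|$ elements.

By (11), $h_{B,B}=1$. Conversely, suppose $h_{C,B}(0)\ne0$. Then $D=\emptyset$, so $B\subseteq C$, and $S\subseteq B$ by (13). If $C\neq B$, let $v$ be the largest vertex of $C\setminus B$. It is not in $S$, so it has a child in $C$. That child is larger, so it lies in $B$. Then $v\in(C\setminus S)\cap\partial B$, contradicting $C\sim B$. □

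### D.3 Truncation

Let $m\ge1$ be an integer to be chosen, and let $\ell$ be the least integer with $\gamma^\ell\le(\varepsilon\zeta)^m$. Then $\ell=O(m)$.

Let $\mathcal R$ be the family of pairs $(S,A)$ of disjoint sets such that $|A|\le m$ and $S\cup A\subseteq U\cup\mathrm{pa}(D)$ for some $U,D$ with $|U|\le d$, $|D|\le\ell$ and $S(D)\subseteq U$. We claim that

$$|\mathcal R|\le6^{d+\Delta\ell}\binom K{\le d}.\tag{14}$$

Given $U$, scan the vertices in decreasing order. For each vertex of $U\cup\mathrm{pa}(D)$, record whether it lies in $D$. The earlier records determine whether the current vertex belongs to $U\cup\mathrm{pa}(D)$, and this set contains $D$. So $D$ is determined by $d+\Delta\ell$ bits, after padding with zeros. Given $U$ and $D$, there are at most $3^{d+\Delta\ell}$ choices of $(S,A)$. This proves (14).

Define the approximate coefficients

$$\hat a_C(F)=\sum_{A:\ A\cap\bar C=\emptyset,\ (S(C),A)\in\mathcal R}c_{|A|}\,L_{C,A}(F).$$

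If $C\not\sim B$, then $\hat a_C(e_B)=0=\mathbf 1\{C=B\}$. If $C\sim B$, then

$$\big|\hat a_C(e_B)-\mathbf 1\{C=B\}\big|\le\Lambda_0\zeta^m3^d\cdot\gamma^{|D|}\theta^{|D|}(1-\theta)^{|D'|}.\tag{15}$$

To check (15), note that (10) applies with $k=|D|$ and $b=|D'|$, by Lemma D.2. There are two cases.

- Suppose $|D|\le\ell$. By Lemma D.2, every $A\subseteq D\cup D'$ with $|A|\le m$ has $(S,A)\in\mathcal R$. So $\hat a_C(e_B)$ is the approximation of Lemma D.1 for $h_{C,B}$. Bound $\sup_\Omega|h_{C,B}|$ using (11) and (10).
- Suppose $|D|>\ell$. Then $C\ne B$, and $|\hat a_C(e_B)|$ is at most $\Lambda_0\varepsilon^{-m}$ times (12). Apply (10) with $s=\lambda$, and use $\varepsilon^{-m}\gamma^{|D|}\le\zeta^m$.

### D.4 Contraction

The next bound does not depend on $K$ or on the size of $B$.

**Lemma D.3.** *There is a constant $\Lambda_1$ such that every $B\in\mathcal C_d$ satisfies*

$$\sum_{C\sim B}\pi_\theta(C)\,\gamma^{|D|}\theta^{|D|}(1-\theta)^{|D'|}\le\Lambda_1^d\,\pi_\theta(B).$$

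*Proof.* In this proof, vertices are open with probability $\theta$. For $C\sim B$, let $E_C$ be the event that $e_B=1$, that $C\setminus S(C)$ is open, and that $\partial C$ is closed. These requirements are consistent, and they fix exactly the coordinates in $\bar C\cup D\cup D'$. Each vertex of $S(C)$ contributes a factor $\theta$ or $1-\theta$, and $1-\theta\ge\theta$. Therefore

$$\Pr(E_C)\ge\pi_\theta(C)\,\theta^{|D|}(1-\theta)^{|D'|}.$$

Fix $\omega$. We claim that at most $\binom{d+\Delta k}{\le d}$ sets $C\sim B$ have $\omega\in E_C$ and $|B\setminus C|=k$. List $J(C)=S(B)\cup\mathrm{pa}(B\setminus C)$ in decreasing order. This list has at most $d+\Delta k$ entries and contains $S(C)$, by (13). Encode $C$ by the set of positions of $S(C)$ in the list. It suffices to show that this encoding is injective.

Let $C\ne\tilde C$ be two such sets. Let $v$ be the largest vertex at which they differ, say $v\in C\setminus\tilde C$. Suppose $v$ has a child in $C$. That child also lies in $\tilde C$, so $v\in C\setminus S(C)$ and $v\in\partial\tilde C$. Then $v$ is both open and closed, which is impossible. Hence $v\in S(C)$.

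Since $C$ and $\tilde C$ agree above $v$, the lists $J(C)$ and $J(\tilde C)$ agree on all vertices $\ge v$. So $v$ has the same position in both. That position belongs to the code of $C$ and not to the code of $\tilde C$, proving the claim.

Every $E_C$ is contained in $\{e_B=1\}$, which has probability $\pi_\theta(B)$. The sum in the lemma is therefore at most

$$\pi_\theta(B)\sum_{k\ge0}\gamma^k\binom{d+\Delta k}{\le d}\le\pi_\theta(B)\sum_{k\ge0}\gamma^k\delta^{-d}(1+\delta)^{d+\Delta k}$$

for any $\delta\in(0,1]$. Choose $\delta$ with $\gamma(1+\delta)^\Delta<1$. □

By linearity, (15) and Lemma D.3,

$$\sum_C\pi_\theta(C)\,|\hat a_C(F)-a_C|\le\Lambda_0\zeta^m(3\Lambda_1)^d\,|F|_\theta.$$

Choose $m=O(d)$ so that the factor multiplying $|F|_\theta$ is at most $1/2$. Then $\ell=O(d)$, and

$$|F(0)|\le|F|_\theta\le2\sum_C\pi_\theta(C)\,|\hat a_C(F)|.$$

Let $\mathcal I$ be the set of pairs $(C,A)$ with $C\in\mathcal C_d$, $A\cap\bar C=\emptyset$ and $(S(C),A)\in\mathcal R$. The Cauchy–Schwarz inequality gives

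$$F(0)^2\le4\Lambda_0^2\ \underbrace{\sum_{(C,A)\in\mathcal I}\frac{\pi_\theta(C)^2}{\pi_\lambda(C)}}_{\text{(I)}}\ \cdot\ \underbrace{\sum_{(C,A)\in\mathcal I}\pi_\lambda(C)\,L_{C,A}(F)^2}_{\text{(II)}}.\tag{16}$$

### D.5 Bounding the Two Terms

**Term (I).** For $U\subseteq[K]$, put

$$\Xi(U)=\sum_{C:\,S(C)\subseteq U}\alpha^{|C|}\beta^{|(U\cup\mathrm{pa}(C))\setminus C|}.$$

Then $\Xi(\emptyset)=1$. For $j=\max U$, splitting the sum according to whether $j\in C$ gives

$$\Xi(U)=\beta\,\Xi(U\setminus\{j\})+\alpha\,\Xi\big((U\setminus\{j\})\cup\mathrm{pa}(j)\big).$$

Induction on $\max U$ and (9) yield $\Xi(U)\le y^{|U|-1}(\beta+\alpha y^\Delta)\le y^{|U|}$.

The summand of (I) is $\alpha^{|C|}\beta^{|\partial C|}$. For each fixed value $(S,A)$ of $(S(C),A)$, these summands total at most $\Xi(S)\le y^d$. Hence

$$\text{(I)}\le y^d\,|\mathcal R|.$$

**Term (II).** A pair $(C,A)$ labels each vertex as belonging to $C\setminus S(C)$, to $\partial C$, to $S(C)$, to $A$, or to none of these. Its *type* is the word obtained by reading the labels of $S(C)\cup A$ in decreasing order. There are fewer than $2^{d+m+1}$ types.

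Distinct pairs $(C,A)$ and $(\tilde C,\tilde A)$ of the same type have orthogonal functions $\chi$. To see this, let $v$ be the largest vertex whose labels differ. The sets $C$ and $\tilde C$ agree above $v$, so $v$ lies in both or in neither of $\mathrm{pa}(C)$ and $\mathrm{pa}(\tilde C)$.

- If $v$ lies in both, the two factors at $v$ are $\omega_v$ and $1-\omega_v$.
- If $v$ lies in neither, each label is "sink", "$A$" or "none". The labels cannot be "sink" and "$A$", because the types agree. So the two factors at $v$ are $\omega_v-\lambda$ and $1$.

In both cases the factors at $v$ are orthogonal, and so are the two product functions.

Bessel's inequality now gives $\sum L_{C,A}(F)^2\,\mathbb E\chi_{C,A}^2\le\mathbb EF^2$ within each type. Also $\mathbb E\chi_{C,A}^2\ge\pi_\lambda(C)\,(\lambda(1-\lambda))^{d+m}$. Hence

$$\text{(II)}\le2^{d+m+1}\big(\lambda(1-\lambda)\big)^{-(d+m)}\,\mathbb EF^2.$$

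Insert both bounds and (14) into (16). Since $m$ and $\ell$ are $O(d)$, we obtain $F(0)^2\le\Lambda^d\binom K{\le d}\,\mathbb EF^2$. □

## E Derivation of Theorem 3.5(ii)

**Upper bound.** Let $\tau=\lceil\sqrt{K/d}\,\rceil$, and let $H$ be the set of vertices with more than $\tau$ children. There are at most $\Delta K$ edges, so $|H|\le\Delta K/\tau$. The graph $G-H$ has out-degree at most $\tau$. Let $P$ be its polynomial (7). Then $(1-z)^HP$ is admissible for $G$ and has cost $M^{|H|}\|P\|^2$. Using $\binom K{\le d}\le(eK/d)^d\le e^{2\sqrt{dK}}$, we get

$$\kappa_d(G)\le M^{\Delta K/\tau+d(\tau+1)}\binom K{\le d}\le e^{\Lambda\sqrt{dK}}.$$

**Lower bound for $d=1$.** We build a network in which, with overwhelming probability, exactly one of several designated treatments is given. The message "none has been given yet" is carried by redundant layers, as in von Neumann's multiplexing [17] and broadcasting on random DAGs [9].

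Now $\lambda=1-1/M>1/\Delta$. The increasing function $g(s)=\lambda(1-(1-s)^\Delta)$ has $g'(0)>1$. Fix $\eta\in(1,2)$ and $b\in(0,1)$ such that $g(s)\ge\eta^2s$ on $[0,b]$. Fix an integer $r$ with $\eta^{-r}\le\lambda/2$, and put $b_k=b\,\eta^{k-r}$ for $0\le k\le r$.

The network has $W$ stages. Stage $i$ consists of layers $(i,0),\dots,(i,r)$, each with $W$ vertices, followed by one *hub* $h_i$. There are at most $(r+2)W^2$ vertices. Treatments are binary, and $T_v=\omega_v\phi_v$ with $\phi_v$ defined as follows.

1. In layer $(1,0)$, $\phi_v=1$.
2. In layer $(i,k)$ with $k\ge1$, $\phi_v$ is the OR of $\Delta$ parents drawn from layer $(i,k-1)$.
3. For the hub $h_i$, $\phi_v=T_u$, with one parent $u$ drawn from layer $(i,r)$.
4. In layer $(i+1,0)$, $\phi_v=T_u(1-T_{h_i})$, with $u$ drawn from layer $(i,r)$.

All draws are independent and uniform, and repeated parents are merged. The in-degree is at most $\Delta$. Each treatment is $0$ with conditional probability at least $1/M$, so Assumption 2.2 holds for the target $\mathrm{do}(T=0)$.

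Once a hub equals $1$, all later treatments are $0$. The additive function $\mu(t)=1-\sum_it_{h_i}$ therefore takes values in $\{0,1\}$ almost surely, and $\mu(0)=1$.

We bound the probability that every hub is $0$, averaged over the random graph. Reveal the parents and treatments in order. Call layer $(i,k)$ *good* if at least a fraction $b_k$ of its treatments equal $1$.

Condition on any history in which all earlier layers are good and all earlier hubs are $0$. The treatments in layer $(i,k)$ are then i.i.d. If $k\ge1$, their mean is at least $g(b_{k-1})\ge\eta b_k$. If $k=0$, it is at least $\lambda b\ge\eta b_0$. By Hoeffding's inequality, the layer fails to be good with probability at most $e^{-2a^2W}$, where $a=(\eta-1)b_0$.

Given any history in which layer $(i,r)$ is good, the hub $h_i$ equals $1$ with probability at least $\lambda b$. If every hub is $0$, then either there is a first layer that is not good, or all layers are good. Hence

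$$\Pr(\text{every hub is }0)\le(r+1)We^{-2a^2W}+(1-\lambda b)^W\le e^{-c_1W}$$

for a constant $c_1>0$ and all large $W$. Some fixed graph satisfies the same bound.

For small sizes, use a single vertex with $T_1=\omega_1$ and $\mu=1-t_1$, so that $\mathbb E_p\mu=1/M$. Thus there is $c_2>0$ such that, for every $k\ge1$, some network with at most $k$ vertices has $\mathbb E_p\mu\le e^{-c_2\sqrt k}$.

**General $d$.** Take $d$ independent copies with $k=\lfloor K/d\rfloor\ge K/(2d)$, and add isolated vertices to reach $K$. The product of the $d$ additive functions has order $d$ and satisfies (3) with $c=c_2/\sqrt2$. This gives $\kappa_d(G)\ge e^{c\sqrt{dK}}$.

Finally, $F(\omega)=\mu(T(\omega))$ belongs to $V_d$ by Lemma B.1. Applying (6) to it gives (3) on the same DAG, with scalar doses and the product of marginals as target. □
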